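# When Is Regularization Necessary for Online Learning with Non-identical Distributions?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularization term of a kernel based online learning algorithm can be dropped when the samples are identically distributed. We ask whether it can still be dropped when their marginal distributions only converge. We answer this for least square regression with any kernel whose reproducing kernel Hilbert space (RKHS) is the Sobolev space $H^m([0,1]^n)$, where $m-n/2>1$ is not an integer. Let the step sizes decay like $t^{-\alpha}$ with $1/2<\alpha<1$, and let the marginals converge at rate $t^{-b}$ in the dual of the Hölder space $C^s$. The unregularized algorithm converges in the RKHS norm for all such sequences if and only if $b\ge(1-\alpha)(n+s)/(2m)$. Below this index, regularization parameters $t^{-\gamma}$ restore convergence if and only if $\alpha+\gamma\le1$. The failure occurs for every nonzero regression function. It is caused by densities that differ from their limit only on a shrinking ball and only by a polylogarithmic factor, whereas bounded factors are harmless.

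**Keywords:** non-identical sampling distributions, online learning, regularization, strong convergence, Sobolev kernel, products of projections

## 1. Introduction

Smale and Zhou (2009) and Hu and Zhou (2009) analyzed regularized online learning from independent samples whose marginal distributions converge. The second paper asks how the algorithm behaves when this convergence is very slow. For identically distributed samples, decaying step sizes are known to make the regularization term unnecessary (Ying and Pontil, 2008; Guo and Shi, 2019). We show that slow convergence of the marginals makes it necessary again, and we find the exact point at which this happens.

### 1.1 Sampling with Converging Marginal Distributions

Let $X=[0,1]^n$ with $n\ge1$, and let $Y\subset\mathbb R$ be compact. The pairs $(x_t,y_t)\in X\times Y$ are independent, and $x_t$ has distribution $\rho_X^{(t)}$. The conditional distribution of $y_t$ given $x_t=x$ does not depend on $t$, and its mean is the regression function $f_\rho(x)$.

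We fix a probability distribution $\rho_X$ on $X$ whose density lies between two positive constants, and write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. The condition of Hu and Zhou (2009), with $0\le s\le1$ and $b>0$, is

$$\|\rho_X^{(t)}-\rho_X\|_{(C^s(X))^*}=O(t^{-b}).\tag{1}$$

Here $\|f\|_{C^s(X)}=\|f\|_{C(X)}+\sup_{x\ne u}|f(x)-f(u)|/|x-u|^s$. For $s=0$, condition (1) is convergence in total variation.

### 1.2 Online Learning with a Sobolev Kernel

For a Mercer kernel $K$ on $X$, write $K_x=K(x,\cdot)$ and $\kappa^2=\max_xK(x,x)$. Its RKHS $\mathcal H_K$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_K$.

**Definition 1** *We call $K$ a Sobolev kernel of order $m>n/2$ if $\mathcal H_K$ equals $H^m(X)$, the space of restrictions of functions in $H^m(\mathbb R^n)$, with equivalent norms. We put $\nu=m-n/2$.*

The Matérn kernel of smoothness $\nu$ is an example, but no translation invariance is required. From now on $K$ is a Sobolev kernel and $f_\rho\in\mathcal H_K$. The algorithm for the loss $\frac12(y-f)^2$ starts at $f_1=0$ and sets

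$$f_{t+1}=f_t-\eta_t\{(f_t(x_t)-y_t)K_{x_t}+\lambda_tf_t\}.\tag{2}$$

The parameters $\eta_t>0$ and $\lambda_t\ge0$ always satisfy

$$\eta_t(\kappa^2+\lambda_t)\le1,\qquad\sum\eta_t=\infty,\qquad\sum\eta_t^2<\infty,\qquad\lambda_t\to0.$$

We write $\tau_t=\eta_1+\dots+\eta_t$.

**Definition 2** *Algorithm (2) is consistent for the sequence $\{\rho_X^{(t)}\}$ if $\mathbb E\|f_t-f_\rho\|_K^2\to0$.*

## 2. Sharp Conditions for Consistency

We first state the answer for polynomial parameters, and then the two more general results from which it follows.

### 2.1 The Critical Power Index

**Theorem 3** *Suppose that $\nu>1$ is not an integer and $f_\rho\ne0$. Let $\eta_t=\eta_1t^{-\alpha}$ and $\lambda_t=\lambda_1t^{-\gamma}$ with $\frac12<\alpha<1$, $\gamma>0$ and $\lambda_1\ge0$. Put*

$$b^*=\frac{(1-\alpha)(n+s)}{2m}.$$

*If $b\ge b^*$, then algorithm (2) is consistent for every sequence satisfying (1). If $b<b^*$, then it is consistent for every such sequence if and only if $\lambda_1>0$ and $\alpha+\gamma\le1$.*

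The index has a geometric meaning. By time $t$, sampling from $\rho_X$ has resolved the error down to the length $h=\tau_t^{-1/(2m)}$. Rearranging the mass within one cube of side $h$ costs about $h^{n+s}\asymp t^{-b^*}$ in the norm of (1).

Earlier results in this setting give sufficient conditions. Theorem 7 of Hu and Zhou (2009) gives learning rates when $\alpha+\gamma=1$ and $b$ exceeds a number larger than 1. Chen et al. (2024) do not require the marginals to converge. They assume $\alpha+\gamma<1$, $3\gamma<\alpha$, a lower bound on the marginals and a bound on their increments. Zhang et al. (2023) treat the unregularized algorithm under a summability condition on the deviations of the covariance operators from their limit. We know of no earlier necessary condition on $b$ for consistency when $f_\rho\in\mathcal H_K$.

### 2.2 Consistency for General Parameters

**Theorem 4** *For any $\nu>0$, algorithm (2) is consistent in each of the following cases.*

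*(a) $\sum\eta_t\lambda_t<\infty$ and $\|\rho_X^{(t)}-\rho_X\|_{(C^s(X))^*}=O(\tau_t^{-(n+s)/(2m)})$.*

*(b) $\sum\eta_t\lambda_t<\infty$ and $c\rho_X\le\rho_X^{(t)}\le C\rho_X$ for some $c,C>0$ and all large $t$.*

*(c) $\sum\eta_t\lambda_t=\infty$ and $\rho_X^{(t)}\to\rho_X$ weakly.*

Part (c) is the easiest. It adapts the known principle that a nonsummable Tikhonov term turns weak convergence into strong convergence (Halpern, 1967; Cominetti et al., 2008).

### 2.3 Failure under Small Local Perturbations

Our main result shows that (a) and (b) are both sharp up to logarithmic factors, for every nonzero regression function.

**Theorem 5** *Suppose that $\nu>1$ is not an integer, $f_\rho\ne0$ and $\sum\eta_t\lambda_t<\infty$. There exist $x\in X$, $A>0$ and a deterministic sequence $\{\rho_X^{(t)}\}$ with the following properties. For all large $t$ we have $d\rho_X^{(t)}=\varphi_t\,d\rho_X$, where*

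$$\tfrac12\le\varphi_t\le(\log\tau_t)^A,\qquad\varphi_t(u)=1\ \text{ if }|u-x|>\tau_t^{-1/(2m)}(\log\tau_t)^A.\tag{3}$$

*Nevertheless $\liminf_t\mathbb E\|f_t-f_\rho\|_K>0$, and*

$$\mathbb E\|f_t-f_\rho\|_\rho^2\ge\tau_t^{-1}(\log\tau_t)^{-A}\quad\text{for infinitely many }t.\tag{4}$$

The samples remain independent and the conditional distributions are untouched. By (4), the perturbation can also cost a power of $t$ in prediction error.

**Example 1** *Let $n=1$ and $K(x,u)=(1+|x-u|)e^{-|x-u|}$, so that $m=2$. Take $\lambda_t=0$, $\eta_t=\frac12t^{-3/5}$, and a nonzero $f_\rho$ in the range of $L_K^{3/4}$, where $L_K$ is the integral operator on $L^2_{\rho_X}$. Then $b^*=(1+s)/10$. For identically distributed samples, Theorem 1 of Guo and Shi (2019) gives $\mathbb E\|f_t-f_\rho\|_\rho^2=O(t^{-3/5})$. For the sequence in Theorem 5, this error is infinitely often at least $t^{-2/5}$, up to a logarithmic factor.*

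Products of projections in a Hilbert space can fail to converge in norm (Hundal, 2004; Paszkiewicz, 2012), even from every nonzero starting point (Kopecká and Paszkiewicz, 2017). We borrow from that work the idea of moving a vector by many projections at small angles, which also appears in physics (Aharonov and Vardi, 1980). In those constructions the sets are designed for the purpose. Here the kernel is given, only point evaluations are available, the time is limited by (3), and almost all samples still come from $\rho_X$.

**Remark 6** *When $\nu\le1$ or $\nu$ is an integer, we prove only the sufficiency statements of Theorem 3. We do not know whether $b^*$ is sharp in those cases.*

## 3. Key Analysis for Local Perturbations

We show that extra samples near a few points act on fine scale errors like a projection of corank one, and that moving these points rotates the error.

For a probability measure $\mu$, define $L_\mu f=\int f(x)K_x\,d\mu$ on $\mathcal H_K$. Then $\langle L_\mu f,f\rangle=\int f^2d\mu$ and $0\le L_\mu\le\kappa^2I$. Write $L_t=L_{\rho_X^{(t)}}$ and $L=L_{\rho_X}$. The operator $L$ is compact and injective. For $0<R\le1$, let $\Pi_R$ be its spectral projection for the eigenvalues larger than $R^{2m}$. Thus $\|f\|_\rho\le R^m\|f\|_K$ on $\ker\Pi_R$. Put

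$$\|f\|_{[R]}=\|f\|_K+R^{-m}\|f\|_\rho.$$

For $1/h\in\mathbb N$, partition $X$ into cubes of side $h$. We call $\mu$ *$h$-uniform* if every cube has mass between $A_1h^n$ and $A_2h^n$, for fixed $A_1,A_2>0$. Constants $c,C>0$ may change from line to line and never depend on positions, scales or times.

The next lemma collects standard facts, including a sampling inequality of the type in Wendland and Rieger (2005). It is proved in the appendix.

**Lemma 7** *Let $0<R\le1$ and fix $\theta\in(n/(2m),1)$.*

*(a) $\|\partial^af\|_{C(X)}\le CR^{\nu-|a|}\|f\|_{[R]}$ for every multi-index with $|a|<\nu$.*

*(b) If $\mu$ is $h$-uniform, then $\|f\|_\rho^2\le C(\int f^2d\mu+h^{2m}\|f\|_K^2)$. If moreover $\Pi_Rf=0$, then $\int f^2d\mu\le CR^{2m}(1+(h/R)^{2m\theta})\|f\|_K^2$.*

*(c) The rank of $\Pi_R$ is at most $CR^{-n}$.*

### 3.1 Divided Differences

Until the end of Section 4 we assume the hypotheses of Theorem 5. Let $q\ge2$ be the integer with $q-1<\nu<q$, and fix $0<\beta<\min\{1,\nu-1\}$. Let $X_0$ be a closed ball in the interior of $X$ on which $f_\rho$ has no zero. Choose $\ell_0>0$ so that the ball $B(x,(q+2)\ell_0)$ lies in $X$ for each $x\in X_0$.

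Put $z^*=(0,1,\dots,q)$ and $\Omega=\{(z_0,\dots,z_q):|z_k-k|\le\frac14\text{ for all }k\}$. For $x\in X_0$, $0<\ell\le\ell_0$ and $z\in\Omega$, the *nodes* are $x^k=x+\ell z_ke_1$, where $e_1$ is the first coordinate vector. Define

$$\Psi(z)=\ell^{-\nu}\sum_{k=0}^qc_k(z)K_{x^k},\qquad c_k(z)=\prod_{i\ne k}(z_k-z_i)^{-1}.$$

This vector represents a divided difference of order $q$, so it is orthogonal to all polynomials of degree less than $q$. With $\partial_0=\partial/\partial z_0$, set

$$w(z)=\frac{\Psi(z)}{\|\Psi(z)\|_K},\qquad Q(z)=I-w(z)\otimes w(z),\qquad v=\frac{\partial_0w(z^*)}{\|\partial_0w(z^*)\|_K}.$$

Subscripts $x,\ell$ are added when needed.

**Lemma 8** *The following hold uniformly in $x$ and $\ell$.*

*(a) $\Psi$ and $w$ are bounded in $C^{1,\beta}(\Omega;\mathcal H_K)$. Also $\|\Psi(z)\|_K\ge c$ and $\|Dw(z)a\|_K\ge c|a|$ for $a\in\mathbb R^{q+1}$.*

*(b) $\|\Psi_{x+u,\ell}(z)-\Psi_{x,\ell}(z)\|_K\le C|u|/\ell$ for $|u|\le\ell$.*

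*(c) $\|v_{x,r\ell}-v_{x,\ell}\|_K\le C(1-r)$ for $\frac12\le r\le1$.*

**Proof** Consider a finite combination of point evaluations and first derivatives whose value on the function $u\mapsto e^{\mathrm i\xi\cdot u}$ is $\ell^{-\nu}e^{\mathrm i\xi\cdot x}F(\ell\xi)$. We call $F$ its profile. The norm of this functional on $H^m(X)$ is its norm in $H^{-m}(\mathbb R^n)$. Hence its representer in $\mathcal H_K$ has squared norm comparable to

$$\int_{\mathbb R^n}|F(\zeta)|^2(\ell^2+|\zeta|^2)^{-m}d\zeta.\tag{5}$$

Since $q>\nu$, this is bounded uniformly in $\ell$ whenever $|F(\zeta)|\le C\min\{|\zeta|^q,|\zeta|^d\}$ with $0\le d<\nu$.

The profile of $\Psi(z)$ is $F_z(\zeta)=\sum_kc_k(z)e^{\mathrm iz_k\zeta_1}$. Its Taylor coefficients in $\zeta_1$ of order less than $q$ vanish for all $z$. So its $z$-derivatives of order $d\le2$ are bounded by $C\min\{|\zeta|^q,|\zeta|^d\}$, and

$$|D_zF_z-D_zF_{z'}|\le C|z-z'|^\beta\min\{|\zeta|^q,|\zeta|^{1+\beta}\}.$$

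This gives the $C^{1,\beta}$ bound for $\Psi$.

The function $F_z$ and its $q+1$ partial derivatives in $z$ are linearly independent, because only the $k$th derivative contains $\zeta_1e^{\mathrm iz_k\zeta_1}$. Bounding (5) below by its value at $\ell=1$ and using compactness, we get

$$\|r\Psi(z)+D\Psi(z)a\|_K\ge c(|r|+|a|),\qquad r\in\mathbb R,\ a\in\mathbb R^{q+1}.\tag{6}$$

Since $Dw=Q\,D\Psi/\|\Psi\|_K$, part (a) follows.

The difference in (b) has profile $(e^{\mathrm i\zeta\cdot u/\ell}-1)F_z$, which is bounded by $C(|u|/\ell)\min\{|\zeta|^q,|\zeta|\}$. This proves (b).

For (c), let $F$ be the profile of $\Psi(z^*)$ or of $\partial_0\Psi(z^*)$. As $z_0^*=0$, it is a trigonometric polynomial plus a multiple of $\zeta_1$, so its gradient is bounded. Replacing $\ell$ by $r\ell$ changes the profile, relative to $\ell$, into $r^{-\nu}F(r\zeta)$. The $r$-derivative of this function is bounded by $C\min\{|\zeta|^q,|\zeta|\}$. Thus $\Psi(z^*)$ and $\partial_0\Psi(z^*)$ are Lipschitz in $r$. The vector $v$ comes from them by Gram–Schmidt orthonormalization, which is Lipschitz by (6). ■

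Next we show that these vectors are almost invisible to sampling from $\rho_X$. Nothing is assumed about the eigenfunctions of $L$, so we average over the position.

**Lemma 9** *Let $\omega(x,\ell,R)=\|\Pi_Rv_{x,\ell}\|_K+\sup_{z\in\Omega}\|\Pi_Rw_{x,\ell}(z)\|_K$. There is $d_0>0$ such that*

$$\int_{X_0}\omega(x,\ell,R)\,dx\le C(\ell/R)^{d_0},\qquad0<\ell\le R\le\ell_0.$$

**Proof** Let $\psi_x$ be either $\Psi_{x,\ell}(z)$ for a fixed $z$ or $\partial_0\Psi_{x,\ell}(z^*)$. Its profile satisfies $|F(\zeta)|\le C\min\{|\zeta|^q,|\zeta|\}$. Extend $f\in\mathcal H_K$ to $H^m(\mathbb R^n)$ by a bounded linear operator and write $f(u)=\int e^{\mathrm i\xi\cdot u}\hat f(\xi)d\xi$. Then

$$\langle\psi_x,f\rangle=\ell^{-\nu}\int e^{\mathrm i\xi\cdot x}F(\ell\xi)\hat f(\xi)\,d\xi=S_x(f)+S'_x(f),$$

where $S_x$ is the integral over $|\xi|\le r/\ell$ and $r=(\ell/R)^{n/(2m)}$. The Cauchy–Schwarz inequality and Plancherel's theorem give, respectively,

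$$|S_x(f)|\le Cr^{q-\nu}\|f\|_K,\qquad\int|S'_x(f)|^2dx\le Cr^{2-2m}\ell^n\|f\|_K^2.$$

Sum the squares over an orthonormal basis of the range of $\Pi_R$, using Bessel's inequality for $S_x$ and Lemma 7(c) for $S'_x$. This yields

$$\int_{X_0}\|\Pi_R\psi_x\|_K^2dx\le Cr^{2(q-\nu)}+Cr^{2-2m}(\ell/R)^n\le Cr^{2(q-\nu)}.$$

By (6), $v$ is a combination of $\Psi(z^*)$ and $\partial_0\Psi(z^*)$ with bounded coefficients, so the first term of $\omega$ has integral at most $Cr^{q-\nu}$.

For the second term, take a $\delta$-net of $\Omega$ with at most $C\delta^{-q-1}$ points. Since $w$ is Lipschitz, the integral of the supremum is at most $C\delta+C\delta^{-q-1}r^{q-\nu}$. The choice $\delta=r^{(q-\nu)/(q+2)}$ finishes the proof. ■

### 3.2 Rotations Generated by Projections

Projections along a small closed loop produce a rotation by the enclosed area. This is a discrete form of adiabatic transport and the geometric phase (Kato, 1950; Berry, 1984).

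**Lemma 10** *For all $x,\ell$ and all sufficiently large $N$, there are signs $\varsigma_1,\dots,\varsigma_4$ and operators $W_1,\dots,W_4$, each a product of $4N^3$ projections $Q(z)$ with $z\in\Omega$, such that*

$$\Big\|\frac14\sum_{i=1}^4\varsigma_iW_i-v\otimes v\Big\|\le CN^{-\beta}.$$

**Proof** The range of $Dw(z^*)$ is orthogonal to $w(z^*)$, contains $v$, and has dimension $q+1\ge3$. Choose $a,a'$ in it so that $v,a,a'$ are orthonormal. By Lemma 8(a), the preimages $\bar v,\bar a$ of $v,a$ are bounded. For $N$ larger than a constant, we can therefore define the loop

$$\bar w(\phi)=w\big(z^*+N^{-1}((\cos\phi-1)\bar v+\sin\phi\,\bar a)\big),\qquad0\le\phi\le2\pi.$$

It satisfies

$$\bar w'(\phi)=N^{-1}(-\sin\phi\,v+\cos\phi\,a)+O(N^{-1-\beta}).\tag{7}$$

Put $w_k=\bar w(2\pi k/N)$, $Q_k=I-w_k\otimes w_k$ and $\Delta_k=w_k-w_{k-1}=O(N^{-2})$. Take a unit vector $g_0\perp w_0$ and let $g_k=Q_kg_{k-1}$. Since $g_{k-1}\perp w_{k-1}$,

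$$g_k=g_0-\sum_{i\le k}\langle g_{i-1},\Delta_i\rangle w_i.$$

The absolute values of the coefficients sum to $O(N^{-1})$. Moreover, for all $i$ and $k$,

$$\langle w_i,\Delta_k\rangle=\big\langle w_i-\tfrac12(w_k+w_{k-1}),\Delta_k\big\rangle=O(N^{-3}).$$

Hence $\langle g_{k-1},\Delta_k\rangle=\langle g_0,\Delta_k\rangle+O(N^{-4})$. Using $\sum_k\Delta_k=0$ and then (7), we find

$$\begin{aligned}g_N-g_0&=-\sum_{k=1}^N\langle g_0,\Delta_k\rangle(w_k-w_0)+O(N^{-3})\\&=-\int_0^{2\pi}\langle g_0,\bar w'\rangle(\bar w-w_0)\,d\phi+O(N^{-3})\\&=\pi N^{-2}\big(\langle g_0,v\rangle a-\langle g_0,a\rangle v\big)+O(N^{-2-\beta}).\end{aligned}$$

So the contraction $Q_N\cdots Q_1$ of $w_0^\perp$ is within $CN^{-2-\beta}$ of the rotation by $\pi N^{-2}$ in the plane spanned by $v$ and $a$. Let $P_a$ be the orthogonal projection onto this plane. Repeating the loop $N^2$ times gives

$$V_a:=(Q_N\cdots Q_1)^{N^2}Q_0=Q_0-2P_a+O(N^{-\beta})$$

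in operator norm. The same holds for $a'$, and $P_aP_{a'}=v\otimes v$. Therefore

$$\tfrac14(Q_0-V_a)(Q_0-V_{a'})=v\otimes v+O(N^{-\beta}).$$

Expanding gives four products with at most $2N^3+2$ factors. Repeating a factor brings each to length $4N^3$. ■

### 3.3 Realizing a Projection by Sampling

**Lemma 11** *Let $0<\varepsilon\le1$ and $0<\ell\le R\le h\le\ell_0$ with $(R/h)^{\nu-q+1}\le\varepsilon$. Put*

$$p=\varepsilon^{-2}(h/\ell)^{2\nu}h^n,\qquad\delta=\varepsilon^2(\ell/h)^\nu h.\tag{8}$$

*Let $\sigma_z$ be the average of the uniform distributions on the balls $B(x^k,\delta)$, and let $\mu$ be a probability measure with $p\sigma_z\le\mu\le p\sigma_z+\rho_X$. Let $M$ be a finite product of operators $I-\eta L_\mu$ whose step sizes $\eta\in(0,\kappa^{-2}]$ have sum $\Theta\in[h^{-2m},2h^{-2m}]$. Then for $\|f\|_K\le1$,*

$$\|Mf-Q(z)f\|_K\le C\big(\varepsilon+\|\Pi_Rf\|_K+\|\Pi_Rw(z)\|_K\big).$$

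**Proof** We omit $z$. The spectral theorem gives

$$0\le M\le I,\qquad\|L_\mu^{1/2}M\|^2\le\Theta^{-1},\qquad\|(I-M)g\|_K^2\le\Theta\int g^2d\mu.\tag{9}$$

First we bound $Mw$. Let $\bar\Psi$ be the average of $\Psi_{x+u,\ell}$ over $|u|\le\delta$. As $\delta\le\varepsilon\ell$, Lemma 8(b) gives $\|\bar\Psi-\Psi\|_K\le C\varepsilon$. For every $g\in\mathcal H_K$,

$$|\langle\bar\Psi,Mg\rangle|\le C\ell^{-\nu}\int|Mg|\,d\sigma\le C\ell^{-\nu}(p\Theta)^{-1/2}\|g\|_K\le C\varepsilon\|g\|_K.$$

Hence $\|Mw\|_K\le C\varepsilon$.

Now let $f\perp w$ and $\|f\|_K\le1$. We construct a function close to $f$ that vanishes at the nodes and is small in $L^2_{\rho_X}$. Put $g_0=f-\Pi_Rf$. Then $\|g_0\|_{[R]}\le2$, so $\|\partial_1^kg_0\|_{C(X)}\le CR^{\nu-k}$ for $k\le q-1$ by Lemma 7(a).

Fix a smooth $\chi$ on $\mathbb R^n$ with $\chi(u)=1$ for $|u|\le1$ and $\chi(u)=0$ for $|u|\ge2$. Let

$$g_1(u)=\chi\Big(\frac{u-x}{(q+1)h}\Big)\sum_{k=0}^{q-1}a_k\prod_{i<k}\big((u-x^i)\cdot e_1\big),$$

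where the sum is the Newton polynomial interpolating $g_0$ at $x^0,\dots,x^{q-1}$. Its coefficients are divided differences, so $|a_k|\le CR^{\nu-k}$. The $k$th term of $g_1$ has the form $a_kh^k\psi((u-x)/h)$, with $\psi$ in a bounded subset of $C_c^\infty(\mathbb R^n)$. By scaling, $\|\psi((\cdot-x)/h)\|_{[h]}\le Ch^{-\nu}$. Therefore

$$\|g_1\|_{[h]}\le C\sum_{k<q}(R/h)^{\nu-k}\le C\varepsilon.$$

The cutoff equals 1 at all nodes, so $\langle\Psi,g_1\rangle=0$. The remaining value $\Delta=(g_0-g_1)(x^q)$ thus satisfies

$$\ell^{-\nu}c_q\Delta=\langle\Psi,g_0-g_1\rangle=-\langle\Psi,\Pi_Rf\rangle.$$

The function $g_2=\Delta\,\chi(4(\cdot-x^q)/\ell)$ vanishes at the other nodes, and $\|g_2\|_{[h]}\le\|g_2\|_{[\ell]}\le C\|\Pi_Rf\|_K$.

Consequently $g=g_0-g_1-g_2$ vanishes at every node. Since $h^{-m}\|g_0\|_\rho\le(R/h)^m\le\varepsilon$, we have

$$\|f-g\|_K+h^{-m}\|g\|_\rho\le C(\varepsilon+\|\Pi_Rf\|_K).$$

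In particular $\|g\|_{[h]}\le C$, and Lemma 7(a) gives $|g|\le C\delta h^{\nu-1}$ on the support of $\sigma$. By (8), $h^{-2m}p\,\delta^2h^{2\nu-2}=\varepsilon^2$. It follows from (9) that

$$\|Mf-f\|_K\le\|f-g\|_K+\Big(\Theta\|g\|_\rho^2+\Theta p\int g^2d\sigma\Big)^{1/2}\le C(\varepsilon+\|\Pi_Rf\|_K).$$

For general $f$ in the unit ball, write $Mf-Qf=(M-I)Qf+\langle f,w\rangle Mw$ and use

$$\|\Pi_RQf\|_K\le\|\Pi_Rf\|_K+\|\Pi_Rw\|_K.\tag{10}$$

This proves the lemma. ■

## 4. Lower Bounds for the Error

We now combine the projections over a sequence of shrinking scales. Signed averages of the available operators serve as a tool, as absolutely convex hulls do for the joint spectral radius (Jungers, 2009).

**Proof of Theorem 5** The proof has five steps.

*Step 1: the mean error.* The products $\pi_t=\prod_{i<t}(1-\eta_i\lambda_i)$ converge to a positive limit. Put $\tilde\eta_t=\eta_t/(1-\eta_t\lambda_t)$, so that $\eta_t\le\tilde\eta_t\le C\eta_t$ and $\tilde\eta_t\le\kappa^{-2}$. By independence, $U_t=\pi_t^{-1}\mathbb E(f_t-f_\rho)$ satisfies

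$$U_{t+1}=(I-\tilde\eta_tL_t)U_t-\pi_{t+1}^{-1}\eta_t\lambda_tf_\rho.\tag{11}$$

The linear part is a contraction and the last term is summable. Hence $\|U_t\|_K$ converges, whatever the marginals are.

*Step 2: the scales and the center.* Fix an integer $k_0\ge2/\beta$ and set

$$N_j=j^{k_0},\qquad\Lambda_j=4N_j^3,\qquad\varepsilon_j=(j\Lambda_j)^{-2},$$

$$h_j=e^{-j^{1/3}},\qquad R_j=\varepsilon_j^{1/(\nu-q+1)}h_j,\qquad\ell_j=\varepsilon_j^{2/d_0}R_j.$$

Define $p_j,\delta_j$ by (8), and put $r_j=jp_j^{1/n}$. Each of the lengths $R_j,\ell_j,\delta_j,r_j$ is $h_j$ times a constant multiple of a power of $j$.

By Lemma 9, the integral of $\varepsilon_j^{-1}\omega(\cdot,\ell_j,R_j)$ over $X_0$ is at most $C\varepsilon_j$ for large $j$, and this is summable. So there is an interior point $x$ of $X_0$ with

$$\omega(x,\ell_j,R_j)\le\varepsilon_j\quad\text{for all large }j.\tag{12}$$

Fix this point, and write $v_j=v_{x,\ell_j}$ and $B_j=B(x,r_j)$. For large $j$ we have $B(x,(q+2)\ell_j)\subset B_j\subset X_0$ and $\rho_X(B_j)\ge2p_j$. With $\sigma_z$ formed at the scales $\ell_j,\delta_j$, define

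$$\mu_{j,z}=\rho_X-\frac{p_j}{\rho_X(B_j)}\rho_X(\cdot\cap B_j)+p_j\sigma_z.$$

This probability measure is admissible in Lemma 11. Its density with respect to $\rho_X$ equals 1 outside $B_j$ and lies between $\frac12$ and $1+Cp_j\delta_j^{-n}\le j^C$.

*Step 3: four plans for each stage.* Let $j_0$ be large. Divide the times $t\ge3$ into consecutive stages $[T_j,T_{j+1})$ for $j\ge j_0$, with $T_{j_0}=3$. Stage $j$ consists of $\Lambda_j$ consecutive blocks, on each of which $\sum\tilde\eta_t\in[h_j^{-2m},2h_j^{-2m}]$. This is possible because the steps are bounded and not summable. For $t$ in a stage $j>j_0$,

$$ch_j^{-2m}\le\tau_t\le Cj\Lambda_jh_j^{-2m},\qquad\text{so }j=O((\log\tau_t)^3).\tag{13}$$

Thus any choice of measures $\mu_{j,z}$ during stage $j$ satisfies (3), for a suitable $A$ and all large $t$.

Apply Lemma 10 with $\ell_j$ and $N_j$. If $W_i=Q(z^1)\cdots Q(z^{\Lambda_j})$, then *plan $i$* for stage $j$ uses the marginal $\mu_{j,z^k}$ throughout block $k$. Let $M_k$ be the product of the operators $I-\tilde\eta_tL_t$ over this block. The linear part of (11) over the whole stage is $A_{j,i}=M_{\Lambda_j}\cdots M_1$, and its adjoint is $M_1\cdots M_{\Lambda_j}$.

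Since $R_{j+1}\le R_j$, (12) gives $\|\Pi_{R_j}v_{j+1}\|_K\le\varepsilon_j$. By (10), each vector $f^k=Q(z^{k+1})\cdots Q(z^{\Lambda_j})v_{j+1}$ satisfies $\|\Pi_{R_j}f^k\|_K\le\Lambda_j\varepsilon_j$. Telescoping and applying Lemma 11, we obtain

$$\|(A_{j,i}^*-W_i)v_{j+1}\|_K\le\sum_{k=1}^{\Lambda_j}\|(M_k-Q(z^k))f^k\|_K\le C\Lambda_j^2\varepsilon_j=Cj^{-2}.$$

Also $\ell_{j+1}/\ell_j=1-O(j^{-2/3})$, so Lemma 8(c) gives

$$1-\langle v_j,v_{j+1}\rangle=\tfrac12\|v_j-v_{j+1}\|_K^2\le Cj^{-4/3}.$$

Together with Lemma 10, these bounds show that the contraction $G_j=\frac14\sum_i\varsigma_iA_{j,i}^*$ satisfies

$$\|G_jv_{j+1}-v_j\|_K\le Cj^{-4/3},$$

with $C$ independent of $j_0$. Hence the limits $g_j=\lim_{k\to\infty}G_j\cdots G_{k-1}v_k$ exist, and

$$G_jg_{j+1}=g_j,\qquad\|g_j-v_j\|_K\le Cj^{-1/3}.\tag{14}$$

The identity in (14) implies that, for every $f\in\mathcal H_K$,

$$\max_{1\le i\le4}|\langle A_{j,i}f,g_{j+1}\rangle|\ge|\langle f,g_j\rangle|.\tag{15}$$

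*Step 4: the first two samples.* Take $j_0$ so large that $g=g_{j_0}$ satisfies $\langle g,v_{j_0}\rangle\ne0$. This inner product depends only on the restriction of $g$ to $X_0$. Thus the relatively open set $O=\{u:f_\rho(u)g(u)\ne0\}$ is nonempty.

If the first two marginals are point masses at $x_1$ and $x_2$, then

$$\langle\mathbb Ef_3,g\rangle=(1-\eta_2\lambda_2)\eta_1f_\rho(x_1)g(x_1)-\eta_2\big(\eta_1f_\rho(x_1)K(x_1,x_2)-f_\rho(x_2)\big)g(x_2).$$

Suppose this were constant on $O\times O$. Then every $K_{x_1}$ with $x_1\in O$ would agree on $O$ with a combination of $f_\rho$ and $1/g$. The kernel matrix at three distinct points of $O$ would be singular. That is impossible, because $\mathcal H_K$ contains all smooth functions.

So there are two choices of the first two marginals whose vectors $U_3,U_3'$ satisfy $\langle U_3-U_3',g\rangle\ne0$.

*Step 5: choosing the plans.* Continue both choices with the same marginals. Their difference $U_t-U_t'$ then follows the linear part of (11). By (15), we can choose a plan for each stage in turn so that $|\langle U_{T_j}-U'_{T_j},g_j\rangle|$ never decreases. Both sequences are bounded. By (14), one of them, say $\{U_t\}$, therefore satisfies

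$$|\langle U_{T_j},v_j\rangle|\ge c\quad\text{for infinitely many }j.\tag{16}$$

The limit of $\|U_t\|_K$ is then positive. Since $\mathbb E\|f_t-f_\rho\|_K\ge\pi_t\|U_t\|_K$, this proves $\liminf_t\mathbb E\|f_t-f_\rho\|_K>0$.

It remains to prove (4). The vector $v_j$ is a bounded combination of $\Psi(z^*)$ and $\partial_0\Psi(z^*)$. So for $0<r\le1$, Lemma 7(a) gives

$$|\langle f,v_j\rangle|\le C\ell_j^{-\nu}\big(\|f\|_{C(X)}+\ell_j\|\partial_1f\|_{C(X)}\big)\le Cr^{\nu-1}\big(\|f\|_K+(r\ell_j)^{-m}\|f\|_\rho\big).$$

Take $f=U_{T_j}$ and a small fixed $r$. Then (16) yields $\|U_{T_j}\|_\rho\ge c\ell_j^m$ for infinitely many $j$. By Jensen's inequality and (13), this is (4) after increasing $A$. ■

## 5. Consistency and the Critical Index

### 5.1 Proof of Theorem 4

Put $u_t=f_t-f_\rho$, $a_t=\mathbb E\|u_t\|_K^2$ and $D_t=\mathbb E\langle L_tu_t,u_t\rangle$. Algorithm (2) reads

$$u_{t+1}=u_t-\eta_t(L_tu_t+\lambda_tf_t+\xi_t),\tag{17}$$

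where the $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|_K^2\le C(1+a_t)$. Hence

$$a_{t+1}=a_t-2\eta_tD_t-2\eta_t\lambda_t\mathbb E\langle f_t,u_t\rangle+O(\eta_t^2(1+a_t)).\tag{18}$$

As $-2\langle f_t,u_t\rangle\le\|f_\rho\|_K^2-\|u_t\|_K^2$, we get $a_{t+1}\le\max\{a_t,\|f_\rho\|_K^2\}+C\eta_t^2(1+a_t)$. So $a_t$ is bounded.

*Cases (a) and (b).* By (18), $a_t$ converges and $\sum\eta_tD_t<\infty$. Since $\sum\eta_t/\tau_t=\infty$, it follows that

$$\liminf_t\tau_tD_t=0.\tag{19}$$

Let $h_t=1/\lfloor\tau_t^{1/(2m)}/B_0\rfloor$ for large $t$. We claim that $\rho_X^{(t)}$ is $h_t$-uniform for all large $t$ if the constant $B_0$ is large enough. This is clear in case (b). In case (a), each cube $\Gamma$ of side $h_t$ admits Lipschitz functions $0\le\psi_-\le\mathbf 1_\Gamma\le\psi_+$ with $\int\psi_\pm d\rho_X\asymp h_t^n$ and $\|\psi_\pm\|_{C^s(X)}\le Ch_t^{-s}$. Replacing $\rho_X$ by $\rho_X^{(t)}$ changes these integrals by at most $CB_0^{-n-s}h_t^n$, which proves the claim. We fix such a $B_0$.

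Let $B\ge1$. For large $T$, put $R^{2m}=B/\tau_T$ and $P_T=I-\Pi_R$. For large $T_0$ and $T_0\le t\le T$, the second bound in Lemma 7(b) gives

$$\|P_TL_t^{1/2}\|^2\le CB\tau_T^{\theta-1}\tau_t^{-\theta}.$$

Moreover $\sum_{t\le T}\eta_t\tau_t^{-\theta}\le\tau_T^{1-\theta}/(1-\theta)$. Sum (17) over $T_0\le t<T$, apply $P_T$, and use the Cauchy–Schwarz inequality. This gives

$$\mathbb E\|P_Tu_T\|_K^2\le4\mathbb E\|P_Tu_{T_0}\|_K^2+CB\sum_{t\ge T_0}\eta_tD_t+C\Big(\sum_{t\ge T_0}\eta_t\lambda_t\Big)^2+C\sum_{t\ge T_0}\eta_t^2.$$

Since $L$ is injective, $P_T\to0$ strongly. Letting $T\to\infty$ and then $T_0\to\infty$, we conclude that $\mathbb E\|P_Tu_T\|_K^2\to0$.

For the complementary part, the first bound in Lemma 7(b) gives

$$\mathbb E\|\Pi_Ru_T\|_K^2\le R^{-2m}\mathbb E\|u_T\|_\rho^2\le C(\tau_TD_T+1)/B.$$

By (19), $\lim a_T\le C/B$. As $B$ is arbitrary, the limit is zero.

*Case (c).* Let $\varepsilon>0$. The range of $L$ is dense, so there is $g\in\mathcal H_K$ with $\|f_\rho-Lg\|_K\le\varepsilon$. The map $x\mapsto g(x)K_x$ is continuous on the compact set $X$, so weak convergence gives $\|L_tg-Lg\|_K\to0$. For large $t$,

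$$|\langle f_\rho,u_t\rangle|\le2\varepsilon\|u_t\|_K+\kappa\|g\|_K\langle L_tu_t,u_t\rangle^{1/2}.$$

Substituting $f_t=u_t+f_\rho$ in (18) and applying Young's inequality to both terms, we obtain

$$a_{t+1}\le(1-\eta_t\lambda_t)a_t+\eta_t\lambda_t\big(4\varepsilon^2+\lambda_t\kappa^2\|g\|_K^2\big)+C\eta_t^2.$$

Because $\sum\eta_t\lambda_t=\infty$, $\lambda_t\to0$ and $\sum\eta_t^2<\infty$, iteration gives $\limsup a_t\le4\varepsilon^2$. Hence $a_t\to0$. ■

### 5.2 Proof of Theorem 3

Here $\tau_t\asymp t^{1-\alpha}$, and $\sum\eta_t\lambda_t=\infty$ exactly when $\lambda_1>0$ and $\alpha+\gamma\le1$. In that case Theorem 4(c) applies for every $b>0$, since (1) implies weak convergence.

Suppose instead that $\sum\eta_t\lambda_t<\infty$. If $b\ge b^*$, then Theorem 4(a) applies. If $b<b^*$, take the sequence of Theorem 5. By (3), for large $t$,

$$\Big|\int f\,d(\rho_X^{(t)}-\rho_X)\Big|=\Big|\int(f-f(x))(\varphi_t-1)\,d\rho_X\Big|\le Ct^{-b^*}(\log t)^{A(n+s+1)}\|f\|_{C^s(X)}.$$

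This sequence satisfies (1), and the algorithm is not consistent for it. ■

## Appendix A.

### A.1 Proof of Lemma 7

Extend $f$ to $\mathbb R^n$ by the operator of Stein (1970, Chapter VI). It is bounded on $L^2$ and on all Sobolev spaces of integer order, and hence on $H^m$ by interpolation. Part (a) follows from

$$\Big(\int|\xi|^{|a|}|\hat f|\,d\xi\Big)^2\le\int\frac{|\xi|^{2|a|}\,d\xi}{|\xi|^{2m}+R^{-2m}}\int(|\xi|^{2m}+R^{-2m})|\hat f|^2d\xi\le CR^{2\nu-2|a|}\|f\|_{[R]}^2.$$

For (b), let $\Gamma$ run over the cubes of side $h$. For $k>n/2$ and $g\in H^k(\mathbb R^n)$,

$$\sum_\Gamma h^n\sup_\Gamma|g|^2\le C\int(1+|h\xi|^{2k})|\hat g|^2d\xi.\tag{20}$$

To see this, rescale to $h=1$ and apply the Sobolev embedding to $\chi_\Gamma g$, where the $\chi_\Gamma$ are translates of one smooth cutoff and equal 1 on $\Gamma$. The required bound $\sum_\Gamma\|\chi_\Gamma g\|_{H^k}^2\le C\|g\|_{H^k}^2$ holds by the Leibniz rule for integer $k$, and by interpolation in general.

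Take $k=m\theta$ in (20). With Hölder's inequality this gives

$$\int f^2d\mu\le C\|f\|_\rho^2+Ch^{2m\theta}\|f\|_K^{2\theta}\|f\|_\rho^{2-2\theta},$$

which implies the second bound in (b).

For the first bound, split $f$ into its frequencies below and above $r/h$, where $0<r<1$. Apply (20) with $k=m$ to the gradient of the low part and to the high part itself. The oscillations of $f$ on the cubes then satisfy

$$\sum_\Gamma h^n(\operatorname{osc}_\Gamma f)^2\le Cr^2\|f\|_\rho^2+Cr^{-2m}h^{2m}\|f\|_K^2.$$

Since $\sum_\Gamma h^n\inf_\Gamma f^2\le C\int f^2d\mu$, we get

$$\|f\|_\rho^2\le C\int f^2d\mu+Cr^2\|f\|_\rho^2+Cr^{-2m}h^{2m}\|f\|_K^2.$$

A small fixed $r$ completes (b).

For (c), let $\mu$ be uniform on the centers of the cubes. By (b), for a suitable $h\asymp R$, every $f$ vanishing at these centers satisfies $\|f\|_\rho\le R^m\|f\|_K$. No nonzero function in the range of $\Pi_R$ satisfies this inequality. So the rank of $\Pi_R$ is at most $h^{-n}$. ■

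## References

Y. Aharonov and M. Vardi. Meaning of an individual "Feynman path". *Physical Review D*, 21:2235–2240, 1980.

M. V. Berry. Quantal phase factors accompanying adiabatic changes. *Proceedings of the Royal Society of London A*, 392:45–57, 1984.

Y. Chen, T. Li and X. Zhang. Online regularized statistical learning in reproducing kernel Hilbert space with non-stationary data. arXiv:2404.03211, 2024.

R. Cominetti, J. Peypouquet and S. Sorin. Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. *Journal of Differential Equations*, 245:3753–3763, 2008.

Z. C. Guo and L. Shi. Fast and strong convergence of online learning algorithms. *Advances in Computational Mathematics*, 45:2745–2770, 2019. Theorem numbering follows arXiv:1710.03600.

B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society*, 73:957–961, 1967.

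T. Hu and D. X. Zhou. Online learning with samples drawn from non-identical distributions. *Journal of Machine Learning Research*, 10:2873–2898, 2009.

H. S. Hundal. An alternating projection that does not converge in norm. *Nonlinear Analysis*, 57:35–61, 2004.

R. Jungers. *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.

T. Kato. On the adiabatic theorem of quantum mechanics. *Journal of the Physical Society of Japan*, 5:435–439, 1950.

E. Kopecká and A. Paszkiewicz. Strange products of projections. *Israel Journal of Mathematics*, 219:271–286, 2017.

A. Paszkiewicz. The Amemiya–Ando conjecture falls. arXiv:1203.3354, 2012.

S. Smale and D. X. Zhou. Online learning with Markov sampling. *Analysis and Applications*, 7:87–113, 2009.

E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

H. Wendland and C. Rieger. Approximate interpolation with applications to selecting smoothing parameters. *Numerische Mathematik*, 101:729–748, 2005.

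Y. Ying and M. Pontil. Online gradient descent learning algorithms. *Foundations of Computational Mathematics*, 8:561–596, 2008.

X. Zhang, T. Li, Y. Chen and Q. Long. Decentralized online learning for random inverse problems over graphs. arXiv:2303.11789, 2023.
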